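\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\begin{trivlist}\item[] {\em Proof: }}{\hfill $\Box$ \end{trivlist}}

\begin{document}
\title{A Sharp Criterion for Global Input-to-State Stability of Mean-Field Feedback Control of Robotic Swarms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robotic swarm can be steered to a target density by a velocity field computed from an estimate of its current density. Zheng, Han and Lin proved that the resulting mean-field equation is locally input-to-state stable (ISS) in $L^2$, provided that the gradient of the logarithmic estimation error is uniformly small. We remove the smallness condition and determine how far the gradient bound can be weakened. We work on a bounded Lipschitz domain in any dimension, with a positive Lipschitz target and with time-varying control gain and noise intensity that are Lipschitz in space. In the input norm, we replace the gradient by the seminorm of an arbitrary concave modulus of continuity $\varrho$. If $\int_0^1\varrho(r)^2r^{-2}dr<\infty$, the closed loop is globally ISS, with the decay rate guaranteed for the error-free system and an explicit gain. If the integral diverges, and the control gain minus the noise intensity is continuous and not identically zero, then even local ISS fails: arbitrarily small errors can drive the density arbitrarily far from the target. For H\"older seminorms, stability therefore holds exactly when the exponent exceeds $1/2$, and our gain in this seminorm has the optimal order for both small and large errors.
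\end{abstract}

\begin{IEEEkeywords}
Input-to-state stability, Fokker--Planck equation, density estimation errors, swarm robotics.
\end{IEEEkeywords}

\section{Introduction}
The configuration of a large swarm is naturally described by a probability density $p$, and a deployment task by a target density $p^*$. Mean-field feedback solves the task by commanding a velocity field that depends on $p$. The controller only has access to an estimate $\hat p$, and it differentiates this estimate. A designer thus needs to know in which norm $\hat p$ must be accurate, and what happens when it is not.

Density feedback laws were developed in \cite{eren,krishnan,elam}. The work closest to ours is that of Zheng, Han and Lin \cite{zhl}, who extended the heat-equation design of \cite{eren} to noisy robots. With $\hat p=(1+\epsilon)p$, their main result \cite[Theorem 4]{zhl} is that the closed loop is locally input-to-state stable (LISS) in $L^2$ with respect to
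\begin{equation}\label{eq:old}
d(t)=\max\Big\{\Big\|\frac{\nabla\epsilon}{1+\epsilon}\Big\|_{L^\infty},\ \Big\|\frac{\epsilon}{1+\epsilon}\Big\|_{L^2}\Big\}.
\end{equation}
The first entry must stay below a threshold, at which the gain becomes infinite. A global statement is obtained only when the control gain $\alpha$ equals the noise intensity $\sigma$. The gradient in \eqref{eq:old} is described as unavoidable \cite[Remark 5]{zhl}.

Later work has taken several directions. The same authors coupled density feedback with a dynamic estimator \cite{zhl2}. Pascual and Mart\'inez \cite{pascual} proved input-to-state stability (ISS) of gradient flows in the Wasserstein distance, with respect to the $L^2(p)$ norm of the velocity perturbation. Lei, Dai and Shi \cite{lei} bounded the Kullback--Leibler error of a related tracking law by its feedback mismatch. Integral ISS of a bilinear Fokker--Planck system is proved in \cite{hosfeld}, and local stabilization of finite swarms by moment feedback is studied in \cite{finite}. For the law of \cite{zhl} with $\alpha\ne\sigma$, the velocity perturbation contains $\nabla\epsilon$, so estimates based on its size still charge a full derivative of the error. We know of no earlier stability estimate for this law that charges less, and of no necessary condition.

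In this paper, we replace the first entry of \eqref{eq:old} by the seminorm of $\log(1+\epsilon)$ associated with a concave modulus of continuity $\varrho$. The choice $\varrho(r)=r$ gives back \eqref{eq:old}. The domain and the target are Lipschitz, and $\alpha,\sigma$ are Lipschitz in space (Assumption \ref{ass}). The decisive condition turns out to be
\begin{equation}\label{eq:crit}
\int_0^1\frac{\varrho(r)^2}{r^2}\,dr<\infty .
\end{equation}
We make three contributions. First, under \eqref{eq:crit} the closed loop is globally ISS, with no restriction on the size of the error (Theorem \ref{thm:iss}). Second, if \eqref{eq:crit} fails and $\alpha-\sigma$ stays away from zero on some space-time cylinder, then arbitrarily small errors can move the density arbitrarily far from $p^*$ (Theorem \ref{thm:nec}). For continuous $\alpha-\sigma\not\equiv0$, ISS, LISS and \eqref{eq:crit} are thus equivalent. Third, a H\"older seminorm of size $d$ and exponent $s\in(1/2,1]$ contributes a gain of order $d$ for $d\le1$ and $d^{n/(2s)}$ for $d\geq1$, where $n$ is the dimension. Neither order can be improved in general.

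Several ideas in the proofs come from elsewhere. The exponent $1/2$ is familiar from diffusions on $\mathbb R^n$ with distributional drift. Drifts of regularity above $-1/2$ are treated in \cite{fir}, and time-independent drifts in the endpoint space $H^{-1/2,q}$, $q>2n$, in \cite{zz}. Rougher drifts require additional structure \cite{dd,kp}. Our upper bound uses the frequency decomposition and commutator estimates of paradifferential calculus \cite{bcd}. We adapt them to a reflecting Lipschitz boundary by using the gradient form of the perturbation. The instability mechanism is the stochastic Stokes drift of traveling waves \cite{jl}. We describe it in Lagrangian coordinates, in the spirit of \cite{am}, and we superpose waves one at a time, as in \cite{nash54}.

Section \ref{sec:pre} collects the tools and Section \ref{sec:prob} states the problem. Section \ref{sec:main} proves the sufficiency and the necessity of \eqref{eq:crit}. Section \ref{sec:ex} evaluates the gain in two examples, and Section \ref{sec:con} concludes. Two technical proofs are given in the Appendices.

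\section{Preliminaries}\label{sec:pre}
\subsection{Notations and useful lemmas}
Let $\omega\subset\mathbb R^n$, $n\ge1$, be a bounded connected Lipschitz domain, and let $\Omega=\omega\times(0,T)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\omega)$, and $\|\cdot\|_\infty$ for the essential supremum norm. The best constant in the Poincar\'e inequality $\|f\|\le C_P\|\nabla f\|$ for mean-zero $f$ is denoted by $C_P$. The energy space is
\[
\mathcal M=C([0,T];L^2(\omega))\cap L^2(0,T;H^1(\omega)),\qquad \|u\|_{\mathcal M}=\sup_t\|u(t)\|+\|\nabla u\|_{L^2(\Omega)}.
\]
For $J\in L^2(\Omega)^n$, the equation $\partial_tu=\nabla\cdot J$ always includes the no-flux boundary condition. It means that $\frac{d}{dt}\langle u,\varphi\rangle=-\int_\omega J\cdot\nabla\varphi$ for all $\varphi\in H^1(\omega)$.

The following are standard consequences of the Gagliardo--Nirenberg and Poincar\'e inequalities.

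\begin{lemma}\label{lem:std}
(Nash inequality and parabolic embedding \cite{nash58}, \cite[Ch.~II]{lsu}). For mean-zero $f\in H^1(\omega)$ and for $u\in\mathcal M$,
\[
\|f\|^{1+2/n}\le C(\omega)\|\nabla f\|\,\|f\|_{L^1(\omega)}^{2/n},\qquad \|u\|_{L^{2+4/n}(\Omega)}\le C(\omega,T)\|u\|_{\mathcal M}.
\]
\end{lemma}

Let $A\geq0$ be the Neumann Laplacian, defined by $\langle A\varphi,f\rangle=\int_\omega\nabla\varphi\cdot\nabla f$ for $\varphi\in D(A)$ and all $f\in H^1(\omega)$. Its spectrum is discrete. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Given a length $\ell\in(0,1]$, set
\[
\lambda_j=2^j/\ell,\qquad \Pi_0=\chi(\sqrt A/\lambda_0),\qquad \Pi_j=\chi(\sqrt A/\lambda_j)-\chi(\sqrt A/\lambda_{j-1})\quad(j\ge1).
\]
Let $X_j$ be the span of the eigenfunctions with eigenvalue at most $4\lambda_j^2$. Both $\Pi_j$ and $\sum_{k\le j}\Pi_k$ are self-adjoint contractions with range in $X_j$. By the spectral theorem,
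\[
\|\nabla\varphi\|\le2\lambda_j\|\varphi\|,\quad \|A\varphi\|\le4\lambda_j^2\|\varphi\|\quad(\varphi\in X_j),\qquad \|\nabla\Pi_jf\|\ge\tfrac12\lambda_j\|\Pi_jf\|\quad(j\ge1).
\]
For $f\in H^1(\omega)$, the series $\sum_j\Pi_jf$ converges to $f$ in $H^1(\omega)$, and
\begin{equation}\label{eq:lp}
\tfrac12\|f\|^2\le\sum_j\|\Pi_jf\|^2\le\|f\|^2,\qquad \sum_j4^j\|\Pi_jf\|^2\le\|f\|^2+4\ell^2\|\nabla f\|^2 .
\end{equation}

\begin{lemma}\label{lem:comm}
(Commutator estimate). For $\alpha\in W^{1,\infty}(\omega)$, $f\in L^2(\omega)$ and $j\ge0$,
\[
\|\Pi_j(\alpha f)-\alpha\Pi_jf\|\le C(\chi)\,\lambda_j^{-1}\|\nabla\alpha\|_\infty\|f\|.
\]
\end{lemma}

The proof is given in the Appendices.

\subsection{Moduli of continuity}
A \emph{modulus} is a continuous, concave, nondecreasing function $\varrho$ on $[0,\infty)$ with $\varrho(0)=0$ and $\varrho\not\equiv0$. Its seminorm is
\[
[f]_\varrho=\sup_{x,y\in\omega,\ x\ne y}\frac{|f(x)-f(y)|}{\varrho(|x-y|)}.
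\]
By concavity, $[f]_\varrho<\infty$ for every Lipschitz $f$. If \eqref{eq:crit} holds, define
\begin{equation}\label{eq:G}
G_\varrho(\ell)=\Big(\int_0^\ell\frac{\varrho(r)^2}{r}\,dr\Big)^{1/2}+\ell\int_0^\ell\frac{\varrho(r)^2}{r^2}\,dr .
\end{equation}
This function is continuous and strictly increasing, and it vanishes at $0$. Our gain will be
\begin{equation}\label{eq:Gamma}
\Gamma(\varrho)=\ell_\varrho^{-n/2}G_\varrho(\ell_\varrho),\qquad \ell_\varrho=\max\{\ell\in(0,1]:G_\varrho(\ell)\le1\}.
\end{equation}
Thus $\Gamma(\varrho)=G_\varrho(1)$ if $G_\varrho(1)\le1$, and $\Gamma(\varrho)=\ell_\varrho^{-n/2}$ otherwise. It follows that $d\mapsto\Gamma(d\varrho)$ is continuous, is strictly increasing, and tends to $0$ as $d\to0$.

\subsection{Input-to-state stability}
We use the usual comparison classes $\mathcal K$ and $\mathcal{KL}$, and state the notions of \cite{dm} in terms of trajectories.

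\begin{definition}
A system with state $\Phi(t)\in L^2(\omega)$ is \emph{ISS} with respect to an input size $d(t)\ge0$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that
\[
\|\Phi(t)\|\le\beta(\|\Phi(t_0)\|,t-t_0)+\gamma\big(\|d\|_{L^\infty(t_0,t)}\big)
\]
for all trajectories and all $t\ge t_0\ge0$ in their interval of definition. It is \emph{LISS} if this holds whenever $\|\Phi(t_0)\|$ and $\|d\|_{L^\infty(t_0,t)}$ are below some fixed positive number.
\end{definition}

\section{Problem formulation}\label{sec:prob}
We keep the model and the controller of \cite{zhl}. Each robot obeys $dX=v(X,t)dt+\sqrt{2\sigma(X,t)}\,dB_t$ and is reflected at $\partial\omega$. The mean-field equation and the feedback law are
\begin{equation}\label{eq:fp}
\partial_tp=\nabla\cdot\big(\nabla(\sigma p)-vp\big),\qquad v=-\frac{\alpha\nabla(\hat p-p^*)-\nabla(\sigma\hat p)}{\hat p}.
\end{equation}

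\begin{assumption}\label{ass}
The functions $\alpha,\sigma$ and their spatial gradients belong to $L^\infty(\omega\times(0,\infty))$, with $\alpha\ge\alpha_{\min}>0$ and $\sigma\ge0$. The target $p^*\in W^{1,\infty}(\omega)$ is a probability density with $\inf p^*>0$.
\end{assumption}

By the \emph{data} we mean $\omega$, $\alpha_{\min}$ and the norms in Assumption \ref{ass}. Define
\[
\Phi=p-p^*,\qquad \psi=\log(\hat p/p)=\log(1+\epsilon),\qquad \kappa=\alpha-\sigma,\qquad \mu=\alpha_{\min}/C_P^2 .
\]
Since $v=-\kappa\nabla\log\hat p+\alpha\nabla p^*/\hat p+\nabla\sigma$, the closed loop is
\begin{equation}\label{eq:cl}
\partial_t\Phi=\nabla\cdot(\alpha\nabla\Phi+F),\qquad F=\kappa p\nabla\psi+\alpha(1-e^{-\psi})\nabla p^* .
\end{equation}
This is the perturbed system of \cite{zhl}, because $\nabla\psi=\nabla\epsilon/(1+\epsilon)$ and $1-e^{-\psi}=\epsilon/(1+\epsilon)$.

\begin{definition}
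A \emph{trajectory} on $[0,T]$ is a pair $(p,\psi)$ that solves \eqref{eq:cl}, where $p\in\mathcal M$, each $p(t)$ is a probability density, $\psi$ is measurable with $\psi(t)\in H^1(\omega)$ for a.e.\ $t$, and $p\nabla\psi$ and $1-e^{-\psi}$ belong to $L^2(\Omega)$. Its input size for the modulus $\varrho$ is
\[
d_\varrho(t)=\max\big\{[\psi(t)]_\varrho,\ \|1-e^{-\psi(t)}\|\big\}.
\]
\end{definition}

\begin{remark}
The solutions in \cite[Theorem 4]{zhl} are trajectories. For $\varrho(r)=r$, the quantity $d_\varrho$ is equivalent to \eqref{eq:old} up to a constant depending on $\omega$. The conditions on $\nabla\psi$ only give a meaning to \eqref{eq:cl}, and no norm of $\nabla\psi$ enters our estimates. As in \cite{zhl}, the estimation error is treated as an input to the mean-field equation. We do not analyze the system of finitely many robots.
\end{remark}

\begin{problem}
Find all moduli $\varrho$ for which \eqref{eq:cl} is ISS, or LISS, with respect to $d_\varrho$, and bound the gain.
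\end{problem}

\section{Main results}\label{sec:main}
\subsection{Comparison with the error-free system}
In this subsection and the next, the positive constants $c,C$ depend only on the data. In particular, they are independent of $\varrho$, $\ell$ and $T$.

Let $U(t,t_0)$ be the solution operator of $\partial_tf=\nabla\cdot(\alpha\nabla f)$. It preserves the mean and does not increase the $L^1$ norm. For mean-zero $f$, the energy identity and the Poincar\'e and Nash inequalities give
\begin{equation}\label{eq:nom}
\begin{gathered}
\|U(t,t_0)f\|\le\min\big\{e^{-\mu(t-t_0)}\|f\|,\ C(t-t_0)^{-n/4}\|f\|_{L^1(\omega)}\big\},\\
\int_{t_0}^\infty\|\nabla U(t,t_0)f\|^2dt\le C\|f\|^2 .
\end{gathered}
\end{equation}

We first estimate the term of \eqref{eq:cl} that contains $\nabla\psi$. At a fixed time, for bounded $\psi$, $g\in H^1(\omega)$ and $\varphi\in D(A)$, let
\[
B_\psi(g,\varphi)=\int_\omega\psi\,\big(\kappa gA\varphi-\nabla(\kappa g)\cdot\nabla\varphi\big)\,dx .
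\]
This is continuous in $g\in H^1(\omega)$. If also $\psi\in H^1(\omega)$ and $g\nabla\psi\in L^2(\omega)$, then $\kappa g\psi\in H^1(\omega)$, and the definition of $A$ yields
\begin{equation}\label{eq:ibp}
B_\psi(g,\varphi)=\int_\omega\kappa g\nabla\psi\cdot\nabla\varphi\,dx .
\end{equation}
Second derivatives of $\varphi$ appear only through $A\varphi$, so no elliptic regularity is needed at the boundary. Write $\varrho_j=\varrho(1/\lambda_j)$.

\begin{lemma}\label{lem:prod}
If $[\psi]_\varrho\le1$, $k\ge j\geq0$, $g\in H^1(\omega)$ and $\varphi\in X_j$, then
\[
|B_\psi(g,\varphi)|\le C\lambda_j\varrho_k\big(\lambda_k\|g\|+\|\nabla g\|\big)\|\varphi\| .
\]
\end{lemma}

\begin{proof}
Let $\psi_k(x)=\inf_{y\in\omega}\{\psi(y)+\lambda_k\varrho_k|x-y|\}$, so that $|\nabla\psi_k|\le\lambda_k\varrho_k$. Monotonicity and concavity give $\varrho(r)\le\varrho_k(1+\lambda_kr)$, whence $0\le\psi-\psi_k\le\varrho_k$. By \eqref{eq:ibp},
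\[
|B_{\psi_k}(g,\varphi)|\le C\lambda_k\varrho_k\lambda_j\|g\|\|\varphi\|.
\]
By the definition of $B$,
\[
|B_{\psi-\psi_k}(g,\varphi)|\le C\varrho_k\big(\lambda_j^2\|g\|+\lambda_j\|g\|+\lambda_j\|\nabla g\|\big)\|\varphi\|.
\]
Add the two bounds and use $1\le\lambda_j\le\lambda_k$.
\end{proof}

We now consider trajectories that satisfy, for a constant $D\ge0$,
\begin{equation}\label{eq:input}
[\psi(t)]_\varrho\le1,\qquad \|(1-e^{-\psi(t)})\nabla p^*\|\le D\qquad\text{for a.e. }t\in(t_0,T).
\end{equation}
The first condition is only a normalization, since $\varrho$ may be multiplied by any positive number.

\begin{lemma}\label{lem:short}
(\textbf{Short-time comparison}). There are $\eta\in(0,1)$ and $C_0>0$, depending only on the data, with the following property. If \eqref{eq:crit} and \eqref{eq:input} hold, $\ell\le\eta$ and $G_\varrho(\ell)\le\eta$, then
\[
\|\Phi(t)-U(t,t_0)\Phi(t_0)\|\le C_0G_\varrho(\ell)\big(1+\|\Phi(t_0)\|\big)+C_0\ell D
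\]
for all $t\in I:=[t_0,\min\{t_0+\ell^2,T\}]$.
\end{lemma}

\begin{proof}
Let $p^\circ(t)=p^*+U(t,t_0)\Phi(t_0)$, $\Psi=p-p^\circ$ and $\Psi_j=\Pi_j\Psi$. Then $\partial_t\Psi=\nabla\cdot(\alpha\nabla\Psi+F)$ and $\Psi(t_0)=0$. Set
\[
G=G_\varrho(\ell),\qquad M=1+\|\Phi(t_0)\|,\qquad Y=\sup_I\|\Psi\|,\qquad H(t)=\sum_{k\ge0}2^k\varrho_k\|\Psi_k(t)\|+\ell(D+Y).
\]
By \eqref{eq:nom}, $\sup_I\|p^\circ\|+\|\nabla p^\circ\|_{L^2(\omega\times I)}\le CM$. Since $\varrho\ge\varrho_j/2$ on $[1/\lambda_{j+1},1/\lambda_j]$, we have
\begin{equation}\label{eq:sums}
\Big(\sum_j\varrho_j^2\Big)^{1/2}+\sum_j2^j\varrho_j^2\le CG,\qquad \sum_j\varrho_j\le C\sqrt G,
\end{equation}
where the second bound follows from the first by the Cauchy--Schwarz inequality. The same inequality and \eqref{eq:lp} give
\[
\Big(\sum_k2^k\varrho_k\|\Psi_k\|\Big)^2\le CG\sum_k2^k\|\Psi_k\|^2\le CG\|\Psi\|\big(\|\Psi\|+\ell\|\nabla\Psi\|\big).
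\]
As $\Psi$ has finite energy, the quantity $|H|_4:=(\ell^{-2}\int_IH^4dt)^{1/4}$ is finite.

\emph{Step 1: one frequency block.} The function $\Psi_j$ is absolutely continuous with values in the finite-dimensional space $X_j$. With $\varphi=\Pi_j\Psi_j$,
\[
\frac12\frac{d}{dt}\|\Psi_j\|^2=-\int_\omega\alpha\nabla\Psi\cdot\nabla\varphi-\int_\omega F\cdot\nabla\varphi .
\]
Writing $\alpha\nabla\Psi=\nabla(\alpha\Psi)-\Psi\nabla\alpha$, we find
\[
\int_\omega\alpha\nabla\Psi\cdot\nabla\varphi=\int_\omega\alpha|\nabla\Psi_j|^2+\int_\omega\Psi_j\nabla\alpha\cdot\nabla\Psi_j+\langle\Pi_j(\alpha\Psi)-\alpha\Psi_j,A\Psi_j\rangle-\int_\omega\Psi\nabla\alpha\cdot\nabla\varphi .
\]
Each of the last three terms is at most $C\lambda_jY\|\Psi_j\|$ in absolute value. For the commutator term, this is Lemma \ref{lem:comm}.

To estimate the term with $F$, use \eqref{eq:ibp} with $g=p$ and decompose
\[
p=\Big(p^\circ+\sum_{k\le j}\Psi_k\Big)+\sum_{k>j}\Psi_k\quad\text{in }H^1(\omega).
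\]
Apply Lemma \ref{lem:prod} with index $j$ to the bracket, and with index $k$ to each remaining $\Psi_k$. This gives
\[
\Big|\int_\omega F\cdot\nabla\varphi\Big|\le C\lambda_j\Big(\lambda_j\varrho_j(M+Y)+\varrho_j\|\nabla p^\circ\|+\sum_{k>j}\lambda_k\varrho_k\|\Psi_k\|+D\Big)\|\Psi_j\|.
\]
Since $\lambda_j/\ell=2^{-j}\lambda_j^2$, Gronwall's inequality yields
\[
\|\Psi_j(t)\|\le C\int_{t_0}^te^{-c\lambda_j^2(t-\tau)}\Big(\lambda_j^2\varrho_j(M+Y)+\lambda_j\varrho_j\|\nabla p^\circ(\tau)\|+2^{-j}\lambda_j^2H(\tau)\Big)d\tau .
\]
For $j=0$ no dissipation is used: the exponential may be inserted because $\lambda_0^2(t-\tau)\le1$. We integrate the first term and apply the Cauchy--Schwarz inequality to the second. With $H$ extended by zero outside $I$, we obtain
\begin{equation}\label{eq:block}
\|\Psi_j(t)\|\le C\varrho_j(M+Y)+C2^{-j}(K_j*H)(t),\qquad K_j(t)=\lambda_j^2e^{-c\lambda_j^2t}\mathbf 1_{t>0}.
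\end{equation}

\emph{Step 2: summation.} The inequalities of Young and H\"older give
\[
|K_j*H|_4\le C|H|_4,\qquad \sup_IK_j*H\le\|K_j\|_{L^{4/3}}\,\ell^{1/2}|H|_4\le C2^{j/2}|H|_4 .
\]
Multiply \eqref{eq:block} by $2^j\varrho_j$, sum over $j$, and use the first bound and \eqref{eq:sums}:
\[
|H|_4\le CG(M+Y)+C\sqrt G\,|H|_4+\ell(D+Y).
\]
For small $\eta$, the middle term is absorbed by the left side. Next, take the square sum of \eqref{eq:block} over $j$ and use the second bound and \eqref{eq:lp}:
\[
Y\le CG(M+Y)+C|H|_4\le CG(M+Y)+C\ell(D+Y).
\]
After decreasing $\eta$, the terms with $Y$ on the right are absorbed as well.
\end{proof}

\subsection{Global input-to-state stability}
Lemma \ref{lem:short} says that an error of any size is a small perturbation over a sufficiently short time. During that time, the error-free flow converts the mass bound $\|\Phi\|_{L^1(\omega)}\le2$ into an $L^2$ bound. This is the reason why no smallness condition is needed.

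\begin{theorem}\label{thm:iss}
(\textbf{Global ISS}). Let Assumption \ref{ass} hold, and let the modulus $\varrho$ satisfy \eqref{eq:crit}. Every trajectory with \eqref{eq:input} satisfies
\begin{equation}\label{eq:main}
\|\Phi(t)\|\le2e^{-\mu(t-t_0)}\|\Phi(t_0)\|+C\big(\Gamma(\varrho)+D\big),\qquad t_0\le t\le T,
\end{equation}
where $C$ depends only on the data. In particular, \eqref{eq:cl} is ISS with respect to $d_\varrho$, with
\[
\beta(r,t)=2e^{-\mu t}r,\qquad \gamma(d)=C\big(\Gamma(d\varrho)+\|\nabla p^*\|_\infty d\big).
\]
\end{theorem}

\begin{proof}
Fix $\theta\in(0,1)$, depending only on the data, such that
\[
2\sqrt\theta\le\min\{\eta,1/(8C_0)\},\qquad e^{-\mu\theta^2}\ge1/2,
\]
and take $\ell=\theta\ell_\varrho$. Let $E(\ell)$ denote the second term of \eqref{eq:G}. Then $E(\ell)\le\theta E(\ell_\varrho)\le\theta$, and the first term of \eqref{eq:G} is at most $E(\ell)^{1/2}$. Hence $G_\varrho(\ell)\le2\sqrt\theta$, and Lemma \ref{lem:short} applies from every initial time in $[t_0,T)$. Put
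\[
t_k=t_0+k\ell^2,\quad x_k=\|\Phi(t_k)\|,\quad q=e^{-\mu\ell^2}\ge\tfrac12,\quad \nu=C_0G_\varrho(\ell)\le\tfrac18,\quad R=\nu+C_0\ell D .
\]
Note that $R\le C_0(\Gamma(\varrho)+D)$. Lemma \ref{lem:short} and the two bounds for $U$ in \eqref{eq:nom} give
\begin{align}
x_{k+1}&\le qx_k+\nu x_k+R,\label{eq:it1}\\
x_{k+1}&\le C\ell^{-n/2}+\nu x_k+R.\label{eq:it2}
\end{align}
Iterating \eqref{eq:it2}, we get
\begin{equation}\label{eq:it3}
x_k\le\nu^kx_0+C(\ell^{-n/2}+R).
\end{equation}
We claim that
\begin{equation}\label{eq:it4}
x_k\le\tfrac43q^kx_0+C\big(\Gamma(\varrho)+D\big).
\end{equation}
If $\ell_\varrho<1$, then $\ell^{-n/2}=\theta^{-n/2}\Gamma(\varrho)$, and the claim follows from \eqref{eq:it3}. If $\ell_\varrho=1$, then $\ell=\theta$ and $q<1$ depend only on the data. Inserting \eqref{eq:it3} into the term $\nu x_k$ of \eqref{eq:it1}, and using $\nu\le R$, we obtain $x_{k+1}\le qx_k+\nu^{k+1}x_0+CR$. Therefore
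\[
x_k\le q^kx_0\sum_{i\ge0}(\nu/q)^i+\frac{CR}{1-q}.
\]
This proves \eqref{eq:it4}, since $\nu/q\le1/4$.

For $t\in[t_k,t_{k+1}]$ with $t\le T$, Lemma \ref{lem:short} gives
\[
\|\Phi(t)\|\le\big(e^{-\mu(t-t_k)}+\nu\big)x_k+R\le\tfrac54e^{-\mu(t-t_k)}x_k+R .
\]
Together with \eqref{eq:it4}, this proves \eqref{eq:main}. Finally, if $d_\varrho\le d$, then \eqref{eq:input} holds for the modulus $d\varrho$ with $D=\|\nabla p^*\|_\infty d$.
\end{proof}

\begin{remark}
The proof does not use $\inf p^*>0$. For $\varrho(r)=Lr$, the bounds on $\nabla\alpha$ and $\nabla\sigma$ are not needed either. Indeed, in this case $\|F\|\le C(L(M+Y)+D)$. The energy identity gives $\frac{d}{dt}\|\Psi\|^2\le\|F\|^2/(2\alpha_{\min})$, so that $Y\le C\ell(L(M+Y)+D)$. Since $L\ell\le\sqrt2\,G_\varrho(\ell)$, Lemma \ref{lem:short} follows. Hence \cite[Theorem 4]{zhl} holds globally, with its smallness condition deleted.
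\end{remark}

\subsection{Necessity of the integral condition}
We first explain the idea. A traveling wave in $\psi$, with amplitude $a$, wave number $\lambda$ and speed $\lambda$, produces a mean drift of order $\lambda a^2$. The drifts of well-separated waves add up. Condition \eqref{eq:crit} says that $\sum_k\lambda_k\varrho(1/\lambda_k)^2$ converges along geometric sequences. When it fails, a negligible error can imitate a drift of any size. The next lemma makes this precise.

\begin{lemma}\label{lem:wave}
(\textbf{Synthesis of a drift}). Suppose that the modulus $\varrho$ violates \eqref{eq:crit}, and let $\omega'\subset\omega$ be open. Let $\bar p$ and $u_0$ be Lipschitz on $\overline\Omega$, with $\inf\bar p>0$, $u_0$ compactly supported in $\omega'\times[0,T]$, and $\partial_t\bar p+\nabla\cdot(\bar pu_0)=0$. Let $b\in C_c^\infty(\omega'\times(0,T))^n$.

Then for every large $Q$ there are a smooth family of diffeomorphisms $\Xi(t)$ of $\omega$, smooth functions $w,S$ and a Lipschitz field $u$ with the following properties.
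\begin{itemize}
\item[(i)] The function $P=(\bar p\circ\Xi^{-1})e^w$ satisfies $\partial_tP+\nabla\cdot(Pu)=0$.
\item[(ii)] $\Xi-\mathrm{id}$, $w$, $S$ and $u-u_0$ vanish outside a compact subset of $\omega'\times(0,T)$ that is independent of $Q$.
\item[(iii)] With $C$ independent of $Q$ and $t$,
\[
\|\Xi-\mathrm{id}\|_{C^1(\omega)}+\|w\|_\infty+[w]_\varrho+\|S\|_\infty+[S]_\varrho+\|u-\nabla S-u_0-b\|_\infty\le CQ^{-1/2}.
\]
\end{itemize}
\end{lemma}

The proof is given in the Appendices.

\begin{theorem}\label{thm:nec}
(\textbf{Steering by arbitrarily small errors}). Let Assumption \ref{ass} hold, and let the modulus $\varrho$ violate \eqref{eq:crit}. Suppose that $|\alpha-\sigma|$ is bounded below by a positive constant on $\omega'\times(0,T)$, where $\omega'\subset\omega$ is open and connected. Let $\xi\in C_c^\infty(\omega')$ satisfy $\int_\omega\xi=0$ and $\inf(p^*+\xi)>0$.

Then for every $\delta>0$ there is a trajectory on $[0,T]$ with $p(0)=p^*$ such that $p(t)$ and $\hat p(t)=p(t)e^{\psi(t)}$ are positive probability densities, and
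\[
\|\psi(t)\|_\infty+[\psi(t)]_\varrho\le\delta\quad\text{for a.e. }t,\qquad \|p(T)-(p^*+\xi)\|_\infty\le\delta .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the drift to be imitated.} Since $\omega'$ is connected and $\xi$ has mean zero, the Poincar\'e lemma with compact supports provides $W\in C_c^\infty(\omega')^n$ with $\nabla\cdot W=\xi$. Define
\[
\bar p=p^*+\frac tT\,\xi,\qquad u_0=-\frac{W}{T\bar p},\qquad b_0=-\frac{\alpha\nabla(\bar p-p^*)}{\bar p}-u_0 .
\]
The pair $(\bar p,u_0)$ satisfies the hypotheses of Lemma \ref{lem:wave}. The field $b_0$ is bounded and vanishes outside $\omega'\times[0,T]$. It is therefore the $L^2(\Omega)$ limit of fields $b\in C_c^\infty(\omega'\times(0,T))^n$ with $\|b\|_\infty\le\|b_0\|_\infty$.

\emph{Step 2: an approximate solution.} Fix such a field $b$ and apply Lemma \ref{lem:wave}. Let
\[
\psi_0=-(\alpha w+S)/\kappa\quad\text{on }\omega'\times(0,T),\qquad \psi_0=0\quad\text{elsewhere}.
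\]
By (ii), the coefficients $\alpha/\kappa$ and $1/\kappa$ may be multiplied by a fixed smooth cutoff without changing $\psi_0$. They are then Lipschitz on $\omega$, uniformly in $t$. Hence (iii) gives
\[
\|\psi_0\|_\infty+[\psi_0]_\varrho=O(Q^{-1/2}),\qquad \kappa\nabla\psi_0=-\alpha\nabla w-\nabla S+O(Q^{-1/2}),
\]
uniformly on $\Omega$. Define the residual flux
\begin{equation}\label{eq:res}
f=\alpha\nabla(P-p^*)+\kappa P\nabla\psi_0+Pu .
\end{equation}
The large terms $\alpha\nabla w$ and $\nabla S$ cancel, leaving
\[
\frac fP=\alpha\nabla\big(\log\bar p\circ\Xi^{-1}\big)-\frac{\alpha\nabla p^*}{P}+u_0+b+O(Q^{-1/2}).
\]
As $Q\to\infty$, we have $P\to\bar p$ uniformly. Also, $\nabla(\log\bar p\circ\Xi^{-1})$ stays bounded and tends to $\nabla\log\bar p$ in $L^2(\Omega)$. To see this, use $\Xi\to\mathrm{id}$ in $C^1$ and approximate $\nabla\log\bar p$ in $L^2(\Omega)$ by continuous functions. Thus $f\to\bar p\,(b-b_0)$ in $L^2(\Omega)$, and $\limsup_Q\|f\|_\infty$ is bounded independently of $b$.

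Now let $b\to b_0$, and choose $Q$ large enough for each $b$. We obtain a sequence of quadruples $(P,u,\psi_0,f)$ along which
\begin{equation}\label{eq:seq}
\|P-\bar p\|_\infty\to0,\qquad \operatorname*{ess\,sup}_t\big(\|\psi_0\|_\infty+[\psi_0]_\varrho\big)\to0,\qquad \|f\|_{L^2(\Omega)}\to0,\qquad \|f\|_\infty\le C.
\end{equation}
Below, constants are uniform along a tail of this sequence.

\emph{Step 3: an exact solution.} Let $p\in\mathcal M$ solve
\begin{equation}\label{eq:exact}
\partial_tp=\nabla\cdot\big(\alpha\nabla p+\kappa p\nabla\psi_0-\alpha Ze^{-\psi_0}\nabla p^*\big),\qquad Z(t)=\int_\omega pe^{\psi_0}dx,\qquad p(0)=p^* .
\end{equation}
This problem is linear in $p$. Its bilinear form is measurable in $t$, is bounded on $H^1(\omega)$, and becomes coercive after adding a multiple of the $L^2$ inner product. So it has a unique solution by Lions' theorem \cite[Theorem 10.9]{brezis}, and $\int_\omega p=1$ for all $t$.

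Write $p=P(1+z)$. By (ii), $z(0)=0$. Using \eqref{eq:res} and (i), we turn \eqref{eq:exact} into
\begin{equation}\label{eq:z}
P(\partial_tz+u\cdot\nabla z)=\nabla\cdot\big(\alpha P\nabla z+(f+\alpha\nabla p^*)z+\tilde f\,\big),\qquad \tilde f=f+\alpha(1-Ze^{-\psi_0})\nabla p^* .
\end{equation}
Since $Z-1=\int_\omega p(e^{\psi_0}-1)$, we have
\begin{equation}\label{eq:Z}
|Z-1|+|\tilde f-f|\le C\|\psi_0\|_\infty(1+\|z\|).
\end{equation}

The function $P$ is Lipschitz and bounded below, so $z\in\mathcal M$ and $\partial_tz\in L^2(0,T;H^1(\omega)')$. We may thus test \eqref{eq:z} with $y=z$, or with $y=(z-\tau)_+$ for $\tau>0$. By (i), and because $u$ has compact support in $\omega$, the left side gives exactly $\frac12\frac d{dt}\int_\omega Py^2$. The large field $u$ therefore disappears:
\begin{equation}\label{eq:en}
\frac12\frac d{dt}\int_\omega Py^2+\int_\omega\alpha P|\nabla y|^2=-\int_\omega\big((f+\alpha\nabla p^*)z+\tilde f\,\big)\cdot\nabla y .
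\end{equation}
For $y=z$, \eqref{eq:seq}, \eqref{eq:Z} and Gronwall's inequality give $\sup_t\|z\|\to0$. Hence $Z\to1$ uniformly, and $\tilde f$ is uniformly bounded.

\emph{Step 4: uniform convergence.} We use De Giorgi's iteration. Let $m(\tau)$ be the measure of $\{z>\tau\}\subset\Omega$. For $0<\tau\le1$ and $y=(z-\tau)_+$, we have $|z|\le y+1$ on this set. So \eqref{eq:en} and Gronwall's inequality give $\|y\|_{\mathcal M}^2\le Cm(\tau)$. By Lemma \ref{lem:std},
\[
m(\tau')\le C(\tau'-\tau)^{-(2+4/n)}m(\tau)^{1+2/n},\qquad 0<\tau<\tau'\le1 .
\]
Fix $\tau\in(0,1]$, and put $m_i=m(\tau(1-2^{-i-1}))$ and $\Lambda=2^{2+4/n}$. Then $m_{i+1}\le C_\tau\Lambda^im_i^{1+2/n}$. If $C_\tau m_0^{2/n}\le\Lambda^{-n/2}$, induction gives $m_i\le\Lambda^{-in/2}m_0$, and so $m(\tau)=0$. This condition holds far enough along the sequence, because $m_0\le4\tau^{-2}\|z\|_{L^2(\Omega)}^2\to0$. The same argument applies to $-z$. Since $z$ is continuous in time with values in $L^2(\omega)$, we conclude that $\sup_t\|z(t)\|_\infty\to0$.

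Thus $p$ is eventually positive, and $p(T)\to p^*+\xi$ uniformly. Finally, set $\psi=\psi_0-\log Z$. Then \eqref{eq:exact} is precisely \eqref{eq:cl}, and $\int_\omega pe^\psi=1$. Moreover, $\|\psi\|_\infty+[\psi]_\varrho\to0$ uniformly in $t$.
\end{proof}

\begin{corollary}\label{cor}
(\textbf{Sharp criterion}). Let Assumption \ref{ass} hold, and let $\alpha-\sigma$ be continuous and not identically zero. For every modulus $\varrho$, the following are equivalent:
\begin{itemize}
\item[(a)] $\int_0^1\varrho(r)^2r^{-2}dr<\infty$;
\item[(b)] the closed loop \eqref{eq:cl} is ISS with respect to $d_\varrho$;
\item[(c)] the closed loop \eqref{eq:cl} is LISS with respect to $d_\varrho$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem \ref{thm:iss} shows that (a) implies (b), which implies (c). Suppose that (a) fails. By continuity, $|\kappa|$ has a positive lower bound on some cylinder $\omega'\times(t_0,T)$, where $\omega'$ is a ball. Apply Theorem \ref{thm:nec} on this time interval with a fixed admissible $\xi\ne0$, and extend the trajectories to $[0,t_0]$ by $(p^*,0)$. They satisfy $\Phi(0)=0$. As $\delta\to0$, we have $\|d_\varrho\|_{L^\infty(0,T)}\to0$, whereas $\|\Phi(T)\|\to\|\xi\|>0$. So (c) fails.
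\end{proof}

\begin{remark}
In Theorem \ref{thm:nec}, $T$ can be arbitrarily short. Also, $\|\xi\|$ can be arbitrarily large, since a small amount of mass can be moved into a narrow bump. The errors constructed are Lipschitz in space and the solutions are ordinary weak solutions, so the failure is not caused by ill-posedness. The exception $\alpha\equiv\sigma$ in Corollary \ref{cor} is necessary, because $\nabla\psi$ then drops out of \eqref{eq:cl}.
\end{remark}

\section{Examples}\label{sec:ex}
\subsection{H\"older errors and optimality of the gain}
The modulus $r^s$, $0<s\le1$, satisfies \eqref{eq:crit} exactly when $s>1/2$. At the borderline, a modulus equal to $r^{1/2}|\log r|^{-\tau}$ near $0$ satisfies \eqref{eq:crit} exactly when $\tau>1/2$.

For $\varrho(r)=dr^s$ with $1/2<s\le1$, we have
\[
G_\varrho(\ell)=\frac{d\ell^s}{\sqrt{2s}}+\frac{(d\ell^s)^2}{2s-1}.
\]
If the H\"older seminorm of $\psi$ is at most $d$, then \eqref{eq:main} becomes
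\begin{equation}\label{eq:holder}
\|\Phi(t)\|\le2e^{-\mu t}\|\Phi(0)\|+C_s\gamma_s(d)+CD,\qquad \gamma_s(d)=\begin{cases}d,&d\le1,\\ d^{n/(2s)},&d\ge1.\end{cases}
\end{equation}

Both orders are attained. Let $\alpha\ne\sigma$ be constants, and let $p^*$ be uniform, so that we can take $D=0$. Fix $x_0\in\omega$ and set
\[
\psi=\operatorname{sgn}(\kappa)\,d\,|x-x_0|^s+c_1,\qquad p=c_2\exp\big(-|\kappa|d\,|x-x_0|^s/\alpha\big),
\]
where $c_1,c_2$ make $p$ and $pe^\psi$ probability densities. Both functions are in $H^1(\omega)$, since $s>1/2$. They satisfy $\alpha\nabla p+\kappa p\nabla\psi=0$, so they form a stationary trajectory. As $d\to0$, Taylor expansion shows that $\|p-p^*\|$ has order $d$. As $d\to\infty$, rescaling by $d^{1/s}$ about $x_0$ shows that $\|p\|^2$ has order $d^{n/s}$. Letting $t\to\infty$ in \eqref{eq:holder}, we see that the order of $\gamma_s$ cannot be lowered at either end.

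\subsection{Errors of small amplitude and large slope}
Kernel estimators typically approximate a density much better than its gradient. Suppose that, at all times, $|\psi|\le a$ and $\psi$ is $L$-Lipschitz in space, with $L\ge2a$ and $aL\le1/16$. For $\varrho(r)=\min\{Lr,2a\}$,
\[
\int_0^1\frac{\varrho^2}{r}\,dr=2a^2+4a^2\log\frac{L}{2a},\qquad \int_0^1\frac{\varrho^2}{r^2}\,dr\le4aL .
\]
Moreover, $G_\varrho(1)\le\sqrt{4aL}+4aL<1$, and we can take $D=Ca$. Theorem \ref{thm:iss} gives
\begin{equation}\label{eq:aL}
\|\Phi(t)\|\le2e^{-\mu t}\|\Phi(0)\|+C\Big(a\sqrt{\log(L/a)}+aL\Big).
\end{equation}
The bound of \cite{zhl} has order $L$ and requires $L$ to be small. The error term in \eqref{eq:aL} tends to zero whenever $aL\to0$, even if $L\to\infty$.

For instance, an estimator of bandwidth $h$ with $a$ of order $h^2$ and $L$ of order $h$ gives an asymptotic error $O(h^2\sqrt{\log(1/h)})$, instead of $O(h)$. Up to logarithms, these are the usual orders for a well-tuned kernel estimator built from independent samples of a smooth density \cite{silverman}. Robots in closed loop are not independent, and we do not prove that their estimator attains these orders.

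\section{Conclusions}\label{sec:con}
For Lipschitz data, we showed that the mean-field feedback law of \cite{zhl} is globally ISS with respect to density estimation errors, and that no bound on the gradient of the error is required. When $\alpha-\sigma$ is continuous and not identically zero, the admissible moduli of continuity are exactly those with $\int_0^1\varrho^2r^{-2}dr<\infty$. For every other modulus, arbitrarily small traveling-wave errors can redirect the swarm. The optimality of $\Gamma(\varrho)$ beyond H\"older moduli, and estimates of $[\psi]_\varrho$ for a finite swarm in closed loop, are left for future work.

\section*{Appendices}
\subsection*{A. Proof of Lemma \ref{lem:comm}}
\begin{proof}
We regard $\alpha$ as a multiplication operator, and write $[\cdot,\cdot]$ for the commutator. It suffices to bound $[\chi(\sqrt A/\lambda),\alpha]$ for $\lambda>0$. Let $R=(1+A/\lambda^2)^{-1}$. For $f,g\in L^2(\omega)$, put $u=Rf$ and $w=Rg$. Then
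\[
\langle[R,\alpha]f,g\rangle=\langle f,\alpha w\rangle-\langle\alpha u,g\rangle=\lambda^{-2}\int_\omega\nabla\alpha\cdot(w\nabla u-u\nabla w)\,dx .
\]
We have $\|u\|\le\|f\|$ and $\|\nabla u\|\le\lambda\|f\|/2$, and likewise for $w$. So $[R,\alpha]$ has operator norm at most $\|\nabla\alpha\|_\infty/\lambda$.

The function $m(y)=\chi(\sqrt{1/y-1})$ on $(0,1]$ vanishes for $y\le1/5$ and equals $1$ for $y\ge1/2$. It therefore extends to a function in $C_c^\infty(\mathbb R)$, and
\[
\chi(\sqrt A/\lambda)=m(R)=\int_{\mathbb R}\hat m(\tau)e^{i\tau R}d\tau
\]
with $\hat m$ rapidly decreasing. The identity
\[
[e^{i\tau R},\alpha]=i\int_0^\tau e^{i(\tau-r)R}[R,\alpha]e^{irR}dr
\]
bounds the norm of $[e^{i\tau R},\alpha]$ by $|\tau|\,\|\nabla\alpha\|_\infty/\lambda$. Integration against $|\hat m|$ completes the proof.
\end{proof}

\subsection*{B. Proof of Lemma \ref{lem:wave}}
\begin{proof}
Let $\mathcal E$ be the set of the $2n$ signed coordinate vectors, and let $Q\ge2$. All $O(\cdot)$ bounds below are uniform in $(x,t)$. Their constants do not depend on $Q$, on the index of a wave, or on the number of waves. Compositions and inverses are taken in $x$ at fixed $t$.

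\emph{Step 1: amplitudes.} Let $\varrho'$ be the right derivative of $\varrho$, which is nonnegative and nonincreasing. Put
\[
\nu_k=\varrho'(Q^{-k})\quad(k\ge0),\qquad \bar a_k=Q^{-k}(\nu_k-\nu_{k-1})\ge0\quad(k\ge1).
\]
By telescoping, $\sum_{k\geq1}Q^k\bar a_k\mathbf 1_{r\le Q^{-k}}\le\varrho'(r)$. Integrating, we get
\[
\sum_{k\geq1}\bar a_k\min\{1,Q^kr\}\le\varrho(r).
\]
By Hardy's inequality,
\[
\infty=\int_0^1\frac{\varrho^2}{r^2}\,dr\le4\int_0^1(\varrho')^2dr\le4Q\sum_{k\ge1}Q^{-k}\nu_k^2 .
\]
On the other hand,
\[
Q^{-k/2}\nu_k=Q^{-k/2}\nu_0+\sum_{i=1}^kQ^{-(k-i)/2}\,Q^{i/2}\bar a_i .
\]
Young's convolution inequality therefore forces $\sum_kQ^k\bar a_k^2=\infty$.

Assign a sufficiently long block of consecutive indices to each $e\in\mathcal E$. In this way we can choose a finite $K$, amplitudes $0\le a_k\le\bar a_k/Q$ and directions $e_k\in\mathcal E$, for $1\le k\le K$, such that
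\begin{equation}\label{eq:amp}
\sum_ka_k\min\{1,Q^kr\}\le\frac{\varrho(r)}Q,\qquad \sum_{k:\,e_k=e}Q^ka_k^2=2\quad\text{for every }e\in\mathcal E .
\end{equation}
Let $N_k=1+\sum_{i\le k}Q^ia_i$. Since $\sum_k(Q^{k/2}a_k)^2=4n$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:small}
\sum_ka_kN_{k-1}=\sum_ka_k+\sum_{i<k}Q^{-(k-i)/2}(Q^{i/2}a_i)(Q^{k/2}a_k)\le CQ^{-1/2}.
\end{equation}

\emph{Step 2: waves.} Choose $\zeta\in C_c^\infty(\omega'\times(0,T))$ equal to $1$ on the support of $b$, and put $\zeta_e=(\zeta+b\cdot e)/2$. Then $\zeta_e^2-\zeta_{-e}^2=b\cdot e$, so \eqref{eq:amp} gives
\begin{equation}\label{eq:b}
b=\sum_{e\in\mathcal E}\zeta_e^2\,e=\sum_kb_k,\qquad b_k:=\tfrac12Q^ka_k^2\zeta_{e_k}^2e_k .
\end{equation}
With the phase $\theta_k=Q^ke_k\cdot x+Q^{2k}t$, define
\[
s_k=a_k\zeta_{e_k}\sin\theta_k,\qquad c_k=a_k\zeta_{e_k}\cos\theta_k,\qquad \Xi_k=x+Q^{-k}s_ke_k,\qquad h_k=s_k+\tfrac12s_kc_k .
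\]
Then
\begin{equation}\label{eq:der}
\nabla s_k=Q^kc_ke_k+O(a_k),\qquad \nabla c_k=-Q^ks_ke_k+O(a_k),\qquad \partial_ts_k=Q^{2k}c_k+O(a_k).
\end{equation}
Let $J_k$ be the Jacobian matrix of $\Xi_k$. We have $J_k=\mathrm{Id}+O(a_k)$, so for large $Q$ each $\Xi_k$ is a diffeomorphism of $\mathbb R^n$. It is the identity outside the support of $\zeta$, and hence maps $\omega$ onto itself. By \eqref{eq:small}, every composition of consecutive maps $\Xi_k$, and its inverse, is within $CQ^{-1/2}$ of the identity in $C^1$. Set $\Xi=\Xi_K\circ\dots\circ\Xi_1$.

From \eqref{eq:der},
\begin{align*}
J_k^{\mathsf T}\partial_t\Xi_k&=Q^{-k}\partial_ts_k\,\big(e_k+Q^{-k}\nabla s_k\big)=Q^k(c_k+c_k^2)e_k+O(a_k),\\
\nabla h_k&=Q^k\big(c_k+\tfrac12c_k^2-\tfrac12s_k^2\big)e_k+O(a_k).
\end{align*}
Subtracting gives the identity that expresses the Stokes drift:
\begin{equation}\label{eq:stokes}
J_k^{\mathsf T}\partial_t\Xi_k=\nabla h_k+b_k+O(a_k).
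\end{equation}

\emph{Step 3: transport.} Start from $u_0$, $P_0=\bar p$ and $S_0=w_0=0$, and define recursively
\begin{align*}
P_k\circ\Xi_k&=P_{k-1}/\det J_k,& u_k\circ\Xi_k&=\partial_t\Xi_k+J_ku_{k-1},\\
w_k\circ\Xi_k&=w_{k-1}-\log\det J_k,& S_k\circ\Xi_k&=S_{k-1}+h_k .
\end{align*}
Let $(P,u,w,S)=(P_K,u_K,w_K,S_K)$. Then $P=(\bar p\circ\Xi^{-1})e^w$, and (ii) holds. If $(P_{k-1},u_{k-1})$ solves the continuity equation, then for smooth $\varphi$,
\[
\frac d{dt}\int_\omega\varphi P_k=\frac d{dt}\int_\omega(\varphi\circ\Xi_k)P_{k-1}=\int_\omega(\nabla\varphi\circ\Xi_k)\cdot(\partial_t\Xi_k+J_ku_{k-1})P_{k-1}=\int_\omega P_ku_k\cdot\nabla\varphi .
\]
So (i) follows by induction.

\emph{Step 4: estimates.} The functions $h_k$ and $\log\det J_k=\log(1+Q^{-k}e_k\cdot\nabla s_k)$ are $O(a_k)$, and their gradients are $O(Q^ka_k)$. Their increments over a distance $r$ are therefore at most $Ca_k\min\{1,Q^kr\}$. The functions $S$ and $-w$ are sums of these functions composed with maps of Lipschitz constant at most $2$. Hence \eqref{eq:amp} and \eqref{eq:small} give the bounds on $w$ and $S$ in (iii).

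It remains to estimate $r_k=u_k-\nabla S_k$. The recursion gives
\[
\|u_k\|_\infty+\|\nabla S_k\|_\infty\le(1+Ca_k)\big(\|u_{k-1}\|_\infty+\|\nabla S_{k-1}\|_\infty\big)+CQ^ka_k .
\]
Since $\prod_k(1+Ca_k)\le2$ for large $Q$, the left side is at most $CN_k$. By the chain rule and \eqref{eq:stokes},
\[
J_k^{\mathsf T}(r_k\circ\Xi_k)=\big(J_k^{\mathsf T}\partial_t\Xi_k-\nabla h_k\big)+J_k^{\mathsf T}J_ku_{k-1}-\nabla S_{k-1}=r_{k-1}+b_k+O(a_kN_{k-1}).
\]
The right side is $O(N_{k-1})$, and $(J_k^{\mathsf T})^{-1}=\mathrm{Id}+O(a_k)$. Therefore
\[
r_k\circ\Xi_k=r_{k-1}+b_k+O(a_kN_{k-1}).
\]
Iterating, and summing the errors by \eqref{eq:small}, we obtain
\[
u-\nabla S=u_0\circ\Xi^{-1}+\sum_kb_k\circ(\Xi_K\circ\dots\circ\Xi_k)^{-1}+O(Q^{-1/2}).
\]
Each map here moves points by $O(Q^{-1/2})$. The field $u_0$ is Lipschitz, and by \eqref{eq:amp} the Lipschitz constants of the $b_k$ have a bounded sum. With \eqref{eq:b}, this gives $u-\nabla S=u_0+b+O(Q^{-1/2})$, which completes (iii).
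\end{proof}

\end{document}
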